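# Black-Box Conditional Gradient on the Simplex with Õ(d + √(dC/ε)) Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function over a polytope, given by its vertices, when only function values are available. Let $C$ be a known bound on the Frank–Wolfe curvature constant, let $\varepsilon\le C$ be the target accuracy, and put $K=C/\varepsilon$. On the $d$-dimensional simplex and $\ell_1$-ball, known methods need about $d\sqrt K$ values under smoothness in a norm, and the memory-based method JAGUAR needs about $dK$. We give a randomized conditional gradient method that needs $\tilde O(d+\sqrt{dK})$ values on these sets. Each iteration makes polylogarithmically many queries, all feasible, and the method tolerates deterministic noise of order $\varepsilon^2/C$ up to logarithms. A lower bound of Dorn et al. and an elementary argument show that this count is optimal up to logarithms for $1\le K\le d^3$. On any $d$-dimensional polytope with $n$ vertices, a variant needs $\tilde O(d\log n+\sqrt{dK\log n})$ values, provided that a bound on the range of the function is known and the noise is polynomially small.

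***Keywords:*** zero-order optimization, Frank–Wolfe methods, oracle complexity, importance sampling.

## 1 Introduction

The Frank–Wolfe (FW) method [1, 2] repeatedly moves toward the vertex that minimizes the linearized objective. It reaches accuracy $\varepsilon$ in $O(K)$ steps, where $K=C/\varepsilon$ and $C$ is the curvature constant. In black-box optimization the linearization has to be built from function values. Coordinate finite differences cost about $d$ values per step, hence $dK$ in total.

Veprikov, Bogdanov, Minashkin and Beznosikov [3] asked whether memory can reduce the cost of a step to $O(1)$ values. Their estimator JAGUAR stores old partial derivatives and refreshes one uniformly random coordinate per iteration. Steps become cheap, but the guarantee needs $d$ times more of them, so the total is again of order $dK$. They attribute this factor to the zero-order setting. Acceleration replaces $K$ by $\sqrt K$ and leaves the factor $d$ in place.

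This leads to two questions.

- *Can memory make the dimension an additive cost, so that a method with cheap steps pays for $d$ only polylogarithmically many times?*
- *How many function values are needed on the simplex under the assumption native to FW, a bounded curvature constant?*

### 1.1 Our contributions

Throughout, $K\ge1$ and $\beta$ is a failure probability. The notation $\tilde O$ hides powers of the logarithm $\mathcal L$ defined in each theorem.

- We introduce the method OCELOT. Its memory stores a scale for each vertex, and it samples a vertex in proportion to its current slope divided by its scale. One sample costs polylogarithmically many function values.
- On a polytope with $n$ listed vertices, the method needs $\tilde O(n+\sqrt{nK})$ feasible queries and tolerates noise of order $\varepsilon^2/C$ up to logarithms (Theorem 2). On the simplex and the $\ell_1$-ball this is at most $\tilde O(d+K)$, which answers the first question. For $K\le d$, the whole optimization costs as much as polylogarithmically many finite-difference gradients.
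- With a known range bound and polynomially small noise, a second memory scheme replaces $n$ by $d\log n$ on every $d$-dimensional polytope (Theorem 3).
- The randomized complexity on the simplex and the $\ell_1$-ball is $\tilde\Theta(d+\sqrt{dK})$ for $1\le K\le d^3$ (Corollary 1). This answers the second question in that range. The new part is the upper bound; the main term of the lower bound comes from [10].

### 1.2 Related work

Zero-order conditional gradient methods with batched gradient estimates appear in [4, 5, 6]. JAGUAR [3] adapts the coordinate memory of SEGA [7]. On the simplex, finite differences combined with Nesterov's accelerated entropy method [8] give $\tilde O(d\sqrt{L_1/\varepsilon})$ values, where $L_p$ denotes the smoothness constant in the $\ell_p$-norm.

Gorbunov, Dvurechensky and Gasnikov [9] obtain a factor $\sqrt d$ for unconstrained problems with an $\ell_1$-bounded minimizer. Their result needs Euclidean smoothness and a vanishing gradient at the solution. Dorn et al. [10] prove that it is optimal for that class, and they leave a gap for smoothness in general norms. We attain the factor $\sqrt d$ with active constraints and under the curvature constant alone. On the simplex and the $\ell_1$-ball, $C\le4L_1\le4L_2$, and $L_2$ can be as large as $dL_1$.

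**Table 1.** Function values needed in $\ell_1$ geometry. Here $F_0$ is the initial gap.

| Result | Regularity | Active constraints | Function values |
|---|---|---|---|
| FW via JAGUAR [3] | $L_2$ | yes | $O(d\max\{L_2,F_0\}/\varepsilon)$ |
| Finite differences with [8] | $L_1$ | yes | $\tilde O(d\sqrt{L_1/\varepsilon})$ |
| Directional search [9] | $L_2$ | no | $\tilde O(\sqrt{dL_2/\varepsilon})$ |
| Lower bound [10], $32d\le L_2/\varepsilon\le d^3$ | $L_2$ | no | $\Omega(\sqrt{dL_2/\varepsilon})$ |
| **FW via OCELOT** | $C$ | yes | $\tilde O(d+\sqrt{dC/\varepsilon})$ |

Weak dependence on the dimension is also possible under sparsity assumptions [5, 11], which we do not make. At very high accuracy, cutting-plane methods use $\tilde O(d^2)$ values [12].

Several of our ingredients come from earlier work.

- Sampling by random rescaling and a sketch comes from streaming algorithms [13, 14].
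- The scale update is a log-barrier step, as in bandit learning [15], and resembles Chubanov's rescaling [16].
- Balancing descent against progress of an auxiliary sequence is the principle of linear coupling [17]. Coupling by a line search is used in [18].
- Accepting any sufficiently good vertex and halving the target is the idea of lazy FW [19].
- The potential behind Theorem 3 is a form of the Lewis-weight barrier of Lee and Sidford [20].

We prove every property of these ingredients that we use.

## 2 Main results

We consider
$$f^*=f(x^*)=\min_{x\in Q}f(x).$$

**Assumption 1 (Polytope).** $Q=\operatorname{conv}\{v_1,\dots,v_n\}$, the vertices are given, and $Q$ has affine dimension $d\ge1$.

**Assumption 2 (Convexity and curvature).** The function $f$ is convex and differentiable on $Q$. For a known $C>0$, all $y,s\in Q$ and all $t\in[0,1]$,
$$f(y+t(s-y))\le f(y)+t\langle\nabla f(y),s-y\rangle+Ct^2/2 .$$

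If $f$ is $L$-smooth in any norm in which $Q$ has diameter $D$, one can take $C=LD^2$.

**Assumption 3 (Bounded noise).** The oracle returns $F(x)$, where $F$ is a fixed function with $|F-f|\le\Delta$ on $Q$.

**Assumption 4 (Range; not needed in Theorem 2).** A number $B\ge2C$ with $\max_Qf-f^*\le B$ is known.

We fix $0<\varepsilon\le C$ and $0<\beta\le1/3$, and write $K=C/\varepsilon$. An *$\varepsilon$-solution* is a point $x\in Q$ with $f(x)-f^*\le\varepsilon$.

For an accuracy parameter $\xi\in(0,C]$, put $\tau=\xi/C$. Define the slope toward $s\in Q$ and its estimate by
$$g_y(s)=\langle\nabla f(y),y-s\rangle,\qquad \tilde g_y(s)=\frac{F(y)-F(y+\tau(s-y))}{\tau}.$$
The map $g_y$ is affine. The estimation error is at most $C\tau/2+2\Delta/\tau$, so
$$|\tilde g_y(s)-g_y(s)|\le\xi\qquad\text{whenever }\Delta\le\xi^2/(4C).\tag{1}$$

### 2.1 Sampling a vertex from few function values

Given $y\in Q$, a target $\delta>0$ and a probability vector $\pi$, define
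$$a_i=\tilde g_y(v_i)-\delta/2,\qquad A=\sum_i\pi_i|a_i|.\tag{2}$$
We want to draw $j$ with probability $\pi_j|a_j|/A$ without computing the vector $a$.

> **Algorithm 1.** Sample$(y,\pi,\delta)$, with a parameter $\Lambda\ge1$
>
> 1. For $i\in\operatorname{supp}\pi$, draw independent $E_i\sim\mathrm{Exp}(1)$ and set $w_i=\pi_i/E_i$.
> 2. Let $I_1=\{i:w_i>1\}$ and $I_0=\operatorname{supp}\pi\setminus I_1$. If $|I_1|>3\Lambda$, return $(1,a_1)$.
> 3. For $k=1,\dots,R:=\lceil1024\Lambda^2\rceil$, draw independent uniform signs $\zeta_i^k$, $i\in I_0$. Put $W^\pm=\sum_{\zeta^k_i=\pm1}w_i$ and $s^\pm=\sum_{\zeta^k_i=\pm1}w_iv_i/W^\pm$. Omitting empty groups, compute
> $$Y_k=W^+\big(\tilde g_y(s^+)-\delta/2\big)-W^-\big(\tilde g_y(s^-)-\delta/2\big).$$
> 4. Put $\hat b_i=R^{-1}\sum_k\zeta_i^kY_k$. Let $J$ consist of $I_1$ and the $\lceil16\Lambda\rceil$ indices of $I_0$ with the largest $|\hat b_i|$ (all of $I_0$ if it is smaller).
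> 5. Compute $a_i$ for $i\in J$. Return $(j,a_j)$, where $j$ maximizes $w_i|a_i|$ over $J$.

**Lemma 1.** Suppose that the error bound (1) holds, $A\ge\delta/4$, $\Lambda\ge1+\log|\operatorname{supp}\pi|$ and $\xi\le\delta/(192\Lambda^2)$. Then $j^*=\arg\max_iw_i|a_i|$ satisfies $\mathbb P(j^*=j)=\pi_j|a_j|/A$. Algorithm 1 makes $O(\Lambda^2)$ queries, all in $Q$, and returns $j^*$ with probability at least $1-6e^{-\Lambda}$.

The proof is in Appendix C.1.

### 2.2 The OCELOT memory

The basic, or *diagonal*, memory is a positive vector $u\in\mathbb R^n$, initially $\mathbf 1$. It uses weights $\pi_i\propto1/u_i$. After $j$ is sampled, it changes one entry:
$$u_j\leftarrow u_j(1-c\operatorname{sign}a_j).$$
Promising vertices gain weight and unpromising ones lose it. The analysis uses only three properties of this rule.

**Definition 1.** A *memory scheme* with parameters $m\ge1$, $q\ge1$ and $\rho\in[0,4]$ consists of a set of states $\mathcal U\subset\mathbb R^n_{>0}$ containing $\mathbf 1$, a potential $\Psi:\mathcal U\to\mathbb R$, and a probability vector $\bar\lambda$. To each state $u$ it assigns a probability vector $\pi$ with at most $m^2$ nonzero entries, vectors $X^1,\dots,X^n\in\mathbb R^n$, and a number $\kappa>0$, such that:

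- **(M1)** If $|c|\le1/(2q)$, then $u-cX^j\in\mathcal U$ and $\Psi(u-cX^j)\ge\Psi(u)-c-qc^2$.
- **(M2)** $\Psi(u)\le\Psi(\mathbf 1)+m\log(m\langle\bar\lambda,u\rangle)$.
- **(M3)** If $\bar a$ is an affine function and $|a_j-\bar a(v_j)|\le\xi$ for all $j$, then for all $i$,
$$\sum_j\pi_ja_jX^j_i\ \ge\ \kappa(\bar a(v_i)-\xi)-\rho\xi u_i .$$

**Lemma 2.** Under Assumption 1:

(a) The diagonal memory, with $X^j=u_je_j$, is a scheme with $(m,q,\rho)=(n,1,0)$.

(b) There is a scheme, the *Lewis memory*, with $(m,q,\rho)=(d+1,\ 16\lceil\log_2(2n)\rceil,\ 4)$.

The construction and the proof are in Appendix C.2.

### 2.3 Frank–Wolfe via OCELOT

Each iteration starts with a line search toward the point that the memory currently favors.

**Lemma 3.** Under Assumptions 2–4 and $\Delta\le\xi^2/(4C)$, there is a deterministic procedure LineSearch$(x,z)$ that, for $x,z\in Q$, makes $O(\log(2B/\xi))$ feasible queries and returns $y\in[x,z]$ with
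$$f(y)\le f(x),\qquad g_y(z)\le5\xi .$$

> **Algorithm 2.** FW via OCELOT
>
> **Input:** a memory scheme and the parameters of Appendix B. Set $x=v_1$.
>
> For each stage $\delta=2^{S-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, set $u=\mathbf 1$ and repeat $N_\delta$ times:
>
> 1. $z=\sum_i\pi_i(u)v_i$
> 2. $y=\text{LineSearch}(x,z)$
> 3. $(j,a_j)=\text{Sample}(y,\pi(u),\delta)$
> 4. $u\leftarrow u-c\operatorname{sign}(a_j)X^j(u)$
> 5. $x=y+\gamma(v_j-y)$ if $a_j\ge\theta$, and $x=y$ otherwise
>
> **Output:** $x$.

**Theorem 1 (Convergence for any memory scheme).** Let Assumptions 1–4 hold and put $\mathcal L=\log\frac{mqB}{\varepsilon\beta}$. With the parameters of Appendix B, Algorithm 2 performs
$$N=O\big(mq\mathcal L^2+\sqrt{mqK\mathcal L}\big)$$
iterations, each with $O(\mathcal L^2)$ feasible queries. There is an absolute constant $c_0>0$ such that, if
$$\Delta\le\frac{c_0\varepsilon^2}{C(\mathcal L^2+\rho N)^2},$$
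the output is an $\varepsilon$-solution with probability at least $1-\beta$.

**Theorem 2 (Diagonal memory).** Let Assumptions 1–3 hold and put $\mathcal L=\log(nK/\beta)$. Suppose that $\Delta\le c_1\varepsilon^2/(C\mathcal L^4)$, where $c_1>0$ is an absolute constant. Query all vertices, discard those with $F(v_i)>\min_lF(v_l)+C$, and run Algorithm 2 on the rest with the diagonal memory and $B=2C$. With probability at least $1-\beta$, this gives an $\varepsilon$-solution after
$$O\big(n\mathcal L^4+\sqrt{nK}\,\mathcal L^{5/2}\big)$$
queries, all in $Q$.

**Theorem 3 (Lewis memory).** Let Assumptions 1–4 hold and put
$$\mathcal L=\log\frac{dB\log(2n)}{\varepsilon\beta},\qquad T=d\log n\cdot\mathcal L^4+\sqrt{dK\log n}\cdot\mathcal L^{5/2}.$$
Suppose that $\Delta\le c_2\varepsilon^2/(CT^2)$, where $c_2>0$ is an absolute constant. Then Algorithm 2 with the Lewis memory makes $O(T)$ queries, all in $Q$, and returns an $\varepsilon$-solution with probability at least $1-\beta$.

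Lemma 3 and Theorems 1–3 are proved in Appendix D.

**Discussion.** The mechanism is easiest to see on the simplex, where $\Psi(u)=\sum_i\log u_i$. Sampling with probability proportional to $|a_j|/u_j$ makes the mean change of $u$ a positive multiple of $-a$. While the gap exceeds $\delta$, convexity makes $a$ positive on average under $x^*$. Hence $u$ stays polynomially bounded.

The line search, on the other hand, makes $a$ negative on average under $\pi$. There are then two possibilities. Either the sampled slope exceeds $\theta$ with constant probability, and an FW step gains about $\theta^2/C$, or $\Psi$ rises by about $\delta^2/\theta^2$ in expectation. Since $\Psi$ can rise by only $\tilde O(n)$, a stage lasts
$$\tilde O\big(n\theta^2/\delta^2+\delta C/\theta^2\big)$$
iterations. Optimizing over $\theta\ge\delta$ gives the rate. The method never needs an accurate estimate of the whole gradient.

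In the setting of [3] on the simplex, the query count drops from $O(d\max\{LD^2,F_0\}/\varepsilon)$ to $\tilde O(d+\sqrt{dLD^2/\varepsilon})$. The admissible noise grows from order $\varepsilon^2/(dLD^2)$ to order $\varepsilon^2/(LD^2)$, up to logarithms. On the simplex and the $\ell_1$-ball, the diagonal version stores $O(d)$ numbers and does $\tilde O(d)$ arithmetic per iteration. Theorem 3 counts queries only: the Lewis memory solves an auxiliary problem involving all $n$ vertices at each step.

### 2.4 Lower bounds

Here algorithms may be randomized and may query exact values anywhere in the ambient space. They have a fixed query budget $T$. They must return an $\varepsilon$-solution with probability at least $2/3$ for every convex function that satisfies Assumption 2, and Assumption 4 with $B=18C$.

**Theorem 4.** Let $d\ge2$.

(a) On the $d$-dimensional simplex and $\ell_1$-ball, $T=\Omega(d/\log d)$ for every $K\ge1$.

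(b) On the $d$-dimensional simplex and on every centrally symmetric $d$-dimensional polytope, $T=\Omega(\min\{\sqrt{dK},d^2\})$ for $K\ge128d$.

(c) Let $5d\le n\le5^d$ and $k=\lfloor\log_5(n/d)\rfloor$. On some $d$-dimensional polytope with at most $n$ vertices, $T=\Omega(\min\{\sqrt{dKk},d^2\})$ for $K\ge1024d/k$.

**Corollary 1.** In this model, up to powers of $\log d$, the optimal number of function values is:

- $d+\sqrt{dK}$ on the simplex and the $\ell_1$-ball, for $1\le K\le d^3$;
- $\sqrt{dK}$ on every centrally symmetric $d$-dimensional polytope with $d^{O(1)}$ vertices, for $128d\le K\le d^3$;
- $\sqrt{dK\log n}$ on the worst $d$-dimensional polytope with at most $n$ vertices, for $5d\le n\le5^d$ and $1024\,d\log n\le K\le d^3/\log n$.

The proofs are in Appendix E.

**Discussion.** Parts (b) and (c) are reductions to the theorem of Dorn et al. [10], whose hard functions are Euclidean smooth and have an unconstrained minimizer. For $128d\le K\le d^3$ on the $\ell_1$-ball, allowing active constraints and weakening smoothness to a curvature bound therefore costs only logarithmic factors.

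## 3 Conclusion

A memory of sampling scales makes the dimension an additive cost for black-box conditional gradient on the simplex and the $\ell_1$-ball. The resulting count $\tilde O(d+\sqrt{dK})$ is optimal up to logarithms for $1\le K\le d^3$. We have not optimized the constants or the logarithmic factors, and we report no experiments. Two questions remain open. One is whether the term $d\log n$ in Theorem 3 can be reduced to $d$ when $n$ is superpolynomial. The other is what the method can gain under stochastic one-point feedback.

# Supplementary Material

## A Auxiliary facts

**A.1 Exponential clocks.** Let $T_i$ be independent exponential variables with rates $\mu_i$, and let $\mu=\sum_i\mu_i$. Their minimum $T_*$ is exponential with rate $\mu$ and is attained at $j$ with probability $\mu_j/\mu$. Given $T_*$ and the minimizing index, the other differences $T_i-T_*$ are independent exponentials with rates $\mu_i$.

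**A.2 Azuma–Hoeffding.** If $Z_t\in[-1,1]$ and $\mathbb E[Z_t\mid\text{past}]\ge\alpha$, then $\mathbb P(\sum_{t\le N}Z_t\le\alpha N-r)\le e^{-r^2/(2N)}$ for $r\ge0$.

**A.3 Centroid.** The centroid $\bar x$ of a $d$-dimensional convex body $Q$ satisfies $Q-\bar x\subset-d(Q-\bar x)$. Hence every affine $h\ge0$ on $Q$ satisfies $\max_Qh\le(d+1)h(\bar x)$.

**A.4 Bounded slopes.** Under Assumptions 2 and 4, for $y,s\in Q$,
$$-B\le f(y)-f(s)\le g_y(s)\le f(y)-f(s)+C/2\le2B .$$

**A.5 Euclidean lower bound** ([10, Theorem 2.1]). Let $d\ge1$ and $0<\varepsilon\le Lr^2/32$. Consider convex functions on $\mathbb R^d$ that are $L$-smooth in the Euclidean norm and have a global minimizer of norm at most $r$. Suppose a randomized algorithm with a fixed budget of $T$ exact values, at arbitrary points, finds an $\varepsilon$-minimizer of every such function with probability at least $2/3$. Then
$$T\ge\frac d{4096}\min\Big\{d,\sqrt{Lr^2/\varepsilon}\Big\}.$$
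This result is used only in Appendix E.

## B Parameters of Algorithm 2

Set
$$S=\lceil\log_2(B/\varepsilon)\rceil,\qquad\eta=\frac\beta{4S},\qquad\ell=\log\frac{44mB}{\varepsilon\eta}.$$
Every stage target satisfies $\varepsilon\le\delta\le B$. In the stage with target $\delta$, use
$$\theta=\delta\max\Big\{1,\Big(\frac{C}{\delta mq\ell}\Big)^{1/4}\Big\},\qquad\gamma=\min\Big\{1,\frac\theta C\Big\},\qquad\alpha=\frac\delta{18\theta},\qquad c=\frac\alpha{4q},$$
$$N_\delta=\Big\lceil\frac{32mq\ell}{\alpha^2}+\frac{32\delta}{\gamma\theta}\Big\rceil .$$
Finally, set
$$N=\sum_\delta N_\delta,\qquad\Lambda=\log\frac{12m^2N}\beta,\qquad\xi=\frac\varepsilon{192\Lambda^2+\rho N}.$$
The noise condition used in the proofs is $\Delta\le\xi^2/(4C)$.

## C Proofs for the sampler and the memory

### C.1 Proof of Lemma 1

Each estimate $\tilde g_y$ costs at most two values. The points $s^\pm$ lie in $Q$. So there are $O(\Lambda^2)$ queries, all feasible.

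Put $b_i=w_ia_i$, $M=\max_i|b_i|$ and $\mu_i=\pi_i|a_i|$. For $\mu_i>0$, the variable $T_i=1/|b_i|$ is exponential with rate $\mu_i$. Fact A.1 gives the law of $j^*$, and shows that $AT_*=A/M$ is $\mathrm{Exp}(1)$. We establish four events.

*(i) $M\ge\delta/(4\Lambda)$.* Since $A\ge\delta/4$, this fails with probability at most $\mathbb P(AT_*>\Lambda)=e^{-\Lambda}$.

*(ii) $\|b\|_2^2\le4\Lambda M^2$.* Condition on $j^*$ and $T_*$. For $i\ne j^*$, the variables $U_i=b_i^2/M^2\in[0,1]$ are independent, and
$$\mathbb E U_i=\int_0^\infty\mu_ie^{-\mu_it}\frac{T_*^2}{(T_*+t)^2}\,dt\le\mu_iT_* .$$
Since $(3/2)^U\le1+U/2$ on $[0,1]$, removing the conditioning gives
$$\mathbb E\,(3/2)^{\sum_{i\ne j^*}U_i}\le\mathbb E\,e^{AT_*/2}=2 .$$
Thus $\sum_{i\ne j^*}U_i\le3\Lambda$, which implies (ii), except with probability $2(2/3)^{3\Lambda}\le2e^{-\Lambda}$.

*(iii) $\sum_i\min\{w_i,1\}\le3\Lambda$.* The summands are independent and lie in $[0,1]$. Their means satisfy
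$$\mathbb E\min\{w_i,1\}\le\int_0^1\min\{1,\pi_i/t\}\,dt=\pi_i+\pi_i\log(1/\pi_i).$$
These bounds sum to at most $1+\log|\operatorname{supp}\pi|\le\Lambda$. Hence the exponential moment of the sum is at most $e^{(e-1)\Lambda}$, and (iii) fails with probability at most $e^{-\Lambda}$. On this event, $|I_1|\le3\Lambda$ and $\sum_{I_0}w_i\le3\Lambda$.

*(iv) For every $i\in I_0$,*
$$\Big|\frac1R\sum_k\zeta_i^k\sum_{l\in I_0}\zeta_l^kb_l-b_i\Big|\le M/8 .$$
Condition on exponentials for which (ii) holds. For fixed $i$, the products $\zeta^k_i\zeta^k_l$ with $l\ne i$ are independent signs. Hoeffding's inequality bounds the failure probability for this $i$ by
$$2\exp\big(-RM^2/(128\|b\|_2^2)\big)\le2e^{-2\Lambda}.$$
A union bound over $I_0$ gives $2e^{-\Lambda}$.

All four events hold with probability at least $1-6e^{-\Lambda}$. Assume that they do. Since $g_y$ is affine, (1), (iii) and (i) give
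$$\Big|Y_k-\sum_{l\in I_0}\zeta_l^kb_l\Big|\le2\xi\sum_{I_0}w_l\le6\xi\Lambda\le\frac{\delta}{32\Lambda}\le\frac M8 .$$
Together with (iv), this yields $|\hat b_i-b_i|\le M/4$ on $I_0$.

If $j^*\in I_1$, then $j^*\in J$. Otherwise $|\hat b_{j^*}|\ge3M/4$. Every index with $|\hat b_i|\ge3M/4$ has $|b_i|\ge M/2$, and by (ii) there are at most $16\Lambda$ such indices. So again $j^*\in J$, and step 5 returns it. ∎

### C.2 Proof of Lemma 2

**(a)** Take $\mathcal U=\mathbb R^n_{>0}$, $\Psi(u)=\sum_i\log u_i$ and $\bar\lambda=\mathbf 1/n$. Let $\pi_i=\kappa/u_i$, where $\kappa$ normalizes $\pi$. Property (M1) is the inequality $\log(1-c)\ge-c-c^2$ for $|c|\le1/2$. Property (M2) follows from the inequality of arithmetic and geometric means. For (M3), note that $\sum_j\pi_ja_jX_i^j=\kappa a_i$.

**(b)** Identify the affine hull of $Q$ with $\mathbb R^d$. Put $m=d+1$, $\hat v_i=(v_i,1)\in\mathbb R^m$, $p=\lceil\log_2(2n)\rceil$ and $q=16p$. The states are the positive vectors of the form $u_i=\langle h,\hat v_i\rangle$ with $h\in\mathbb R^m$. They include $\mathbf 1$.

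For any positive vector $u$, write $r_i=\hat v_i/u_i$ and define
$$\Psi(u)=\max_{P\succ0}\Big\{\frac12\log\det P-\frac1{2p}\sum_i(r_i^\top Pr_i)^p\Big\}.\tag{3}$$
The $r_i$ span $\mathbb R^m$, so the objective tends to $-\infty$ at infinity and at the boundary of the cone. The maximum is therefore attained. At the maximizer, with $t_i=r_i^\top Pr_i$,
$$P^{-1}=\sum_it_i^{p-1}r_ir_i^\top .\tag{4}$$
Evaluating the inequality $t_i^{p-1}r_ir_i^\top\preceq P^{-1}$ at the vector $Pr_i$ gives $t_i\le1$.

Put $\sigma_i=t_i^p$ and $H=\sum_i\sigma_ir_ir_i^\top$. The terms of (4) with $t_i\ge1/2$ sum to at most $2H$. Since $r_ir_i^\top\preceq t_iP^{-1}$, the other terms sum to at most $n2^{-p}P^{-1}\preceq P^{-1}/2$. Hence $P^{-1}\preceq4H$, and the numbers $k_{ij}=r_i^\top H^{-1}r_j$ satisfy $|k_{ij}|\le4$.

For a state, $\langle h,r_i\rangle=1$ for all $i$, so $Hh=\sum_i\sigma_ir_i$. Consequently,
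$$\sum_i\sigma_ik_{ij}=\langle h,r_j\rangle=1,\qquad\sum_i\sigma_ik_{ij}^2=k_{jj}\le4 .\tag{5}$$

By Carathéodory's theorem for cones, $H=\sum_j\sigma_j'r_jr_j^\top$ for some $\sigma'\ge0$ with at most $m(m+1)/2\le m^2$ nonzero entries. Define
$$X_i^j=u_ik_{ij}=\langle H^{-1}r_j,\hat v_i\rangle,\qquad\pi_j=\kappa\sigma_j'/u_j,$$
where $\kappa$ normalizes $\pi$.

*(M1).* If $|c|\le1/(32p)$, then $|ck_{ij}|\le1/(8p)$. The vector $u-cX^j$ has positive entries $u_i(1-ck_{ij})$ and corresponds to $h-cH^{-1}r_j$, so it is a state.

For $|t|\le1/(8p)$ we have $(1-|t|)^{2p+2}\ge1/2$. Taylor's theorem then gives $(1-t)^{-2p}\le1+2pt+6p^2t^2$. Using the old maximizer $P$ in (3) and applying (5),
$$\Psi(u-cX^j)-\Psi(u)\ge-\frac1{2p}\sum_i\sigma_i\big((1-ck_{ij})^{-2p}-1\big)\ge-c-12pc^2 .$$

*(M2).* The function (3) is nondecreasing in each $u_i$, and $\Psi(tu)=\Psi(u)+m\log t$. Hence $\Psi(u)\le\Psi(\mathbf 1)+m\log\max_iu_i$. Choose $\bar\lambda$ so that $\sum_i\bar\lambda_iv_i$ is the centroid of $Q$. For a state, Fact A.3 gives $\max_iu_i\le m\langle\bar\lambda,u\rangle$.

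*(M3).* Write $\bar a(v)=\langle b,(v,1)\rangle$. Then
$$\sum_j\pi_j\bar a(v_j)X_i^j=\kappa\,\hat v_i^\top H^{-1}\Big(\sum_j\sigma_j'r_jr_j^\top\Big)b=\kappa\,\bar a(v_i).$$
Since $|X_i^j|\le4u_i$, replacing $\bar a(v_j)$ by $a_j$ changes the sum by at most $4\xi u_i$. ∎

## D Proofs of convergence of FW via OCELOT

### D.1 Proof of Lemma 3

Let $y_t=x+t(z-x)$, $\varphi(t)=f(y_t)$ and $\psi(t)=g_{y_t}(z)=-(1-t)\varphi'(t)$. Let $\tilde\psi(t)=\tilde g_{y_t}(z)$. Note that $\tilde\psi(1)=0$.

If $\tilde\psi(0)\le\xi$, return $x$; then $\psi(0)\le2\xi$. Otherwise bisect $[0,1]$, maintaining $t_0<t_1$ with $\tilde\psi(t_0)>\xi\ge\tilde\psi(t_1)$, until $t_1-t_0\le\xi^2/(4B^2)$. Return $y=y_{t_0}$. This takes $O(\log(2B/\xi))$ queries.

By (1), $\psi(t_0)>0$, so $\varphi'(t_0)<0$. Convexity gives $f(y)\le f(x)$. Together with Fact A.4, it also gives
$$\psi(t_0)\le(1-t_0)\psi(0)\le2B(1-t_0).$$
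If $1-t_0\le\xi/B$, we are done.

Otherwise $\omega=(t_1-t_0)/(1-t_0)\le\xi/(4B)\le1/2$. Let $\chi(t)=f(y+t(z-y))$. By convexity and Assumption 2,
$$\omega\chi'(\omega)\le\chi(2\omega)-\chi(\omega)\le\omega\chi'(0)+2C\omega^2 .$$
Here $\chi'(0)=-\psi(t_0)$, $\chi'(\omega)=-\psi(t_1)/(1-\omega)$ and $\psi(t_1)\le2\xi$. Therefore $\psi(t_0)\le4\xi+2C\omega\le5\xi$. ∎

### D.2 One stage with exact sampling

Call the algorithm *ideal* if step 3 always returns the index $j^*$ of Lemma 1.

**Lemma 4.** Let Assumptions 1–4 hold with $\Delta\le\xi^2/(4C)$. If a stage of the ideal algorithm starts with $f(x)-f^*\le2\delta$, it ends with $f(x)-f^*\le\delta$ with probability at least $1-2\eta$.

*Proof.* In iteration $t$, let $s_t=\operatorname{sign}a_j$, and let $\iota_t$ be the indicator of the event $a_j\ge\theta$. Write $\mathbb E_t$ for the expectation conditional on everything before the sampling step. In particular, $u$, $y$ and $a$ are fixed under $\mathbb E_t$.

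*Step 1: there are few FW steps.* If $\iota_t=1$, then $g_y(v_j)\ge\theta+\delta/2-\xi\ge\theta$. By Assumption 2, the FW step lowers $f$ by at least $\gamma\theta-C\gamma^2/2\ge\gamma\theta/2$. The line search does not increase $f$. So $f$ is nonincreasing along the stage, and
$$\sum_t\iota_t\le\frac{4\delta}{\gamma\theta}.\tag{6}$$

*Step 2: every iteration makes one of two kinds of progress.* Since $g_y$ is affine and $z=\sum_i\pi_iv_i$, Lemma 3 and (1) give
$$G:=-\sum_i\pi_ia_i\ge\frac\delta2-g_y(z)-\xi\ge\frac\delta2-6\xi\ge\frac\delta4 .\tag{7}$$
In particular, $A\ge G\ge\delta/4$ and $\mathbb E_t[-s_t]=G/A>0$.

Put $Z_t=-s_t+4\alpha\iota_t$. Then $Z_t\in[-1,1]$, because $\iota_t=1$ forces $s_t=1$ and $\alpha\le1/18$. We claim that $\mathbb E_tZ_t\ge\alpha$. This is clear if $\mathbb E_t\iota_t\ge1/4$. Otherwise,
$$\sum_i\pi_i(a_i)_+\le\theta+A\,\mathbb E_t\iota_t\le\theta+A/4 .$$
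Since $A=2\sum_i\pi_i(a_i)_++G$, we get $A\le4\theta+2G$. Using (7) and $\theta\ge\delta$,
$$\frac GA\ge\frac G{4\theta+2G}\ge\frac\delta{16\theta+2\delta}\ge\alpha .$$
This proves the claim. By Fact A.2, except with probability $e^{-\alpha^2N_\delta/32}\le e^{-\ell}\le\eta$,
$$\sum_tZ_t\ge\tfrac34\alpha N_\delta .\tag{8}$$

*Step 3: the memory stays bounded while the gap is large.* Write $x^*=\sum_i\lambda_i^*v_i$ with a probability vector $\lambda^*$. Define
$$\lambda=\lambda^*+\frac\delta{8B}\bar\lambda,\qquad V=\langle\lambda,u\rangle .$$
Initially $V\le2$.

Consider an iteration with $f(y)-f^*>\delta$, and let $\bar a=g_y-\delta/2$. By convexity, $\bar a(x^*)-\xi\ge\delta/2-\xi\ge\delta/4$. By Fact A.4, $\bar a(v_i)-\xi\ge-2B$ for all $i$. Hence
$$\sum_i\lambda_i(\bar a(v_i)-\xi)\ge\frac\delta4-\frac\delta{8B}\cdot2B=0 .$$
Let $V^+$ be the value of $V$ after the update. The sampling law and (M3) give
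$$\mathbb E_t[V^+-V]=-\frac cA\sum_i\lambda_i\sum_j\pi_ja_jX_i^j\le\frac{c\rho\xi}AV\le\frac VN .$$
The last inequality uses $A\ge\varepsilon/4$, $c\le1/4$ and $\rho\xi\le\varepsilon/N$.

Freeze $V$ from the first iteration in which $f(y)-f^*\le\delta$. At the end of the stage, the frozen process has mean at most $2(1+1/N)^{N_\delta}\le2e$. By Markov's inequality, it is at most $2e/\eta$ except with probability $\eta$.

*Step 4: conclusion.* Suppose that this bound and (8) both hold, but the stage ends with $f(x)-f^*>\delta$. Since $f$ is nonincreasing, $V$ was never frozen. The final state therefore satisfies
$$\langle\bar\lambda,u\rangle\le\frac{16eB}{\delta\eta}\le\frac{44B}{\varepsilon\eta},$$
and (M2) gives $\Psi(u)-\Psi(\mathbf 1)\le m\ell$.

Summing (M1) over the stage, with $cs_t$ in place of $c$, gives
$$c\sum_t(-s_t)\le m\ell+qc^2N_\delta .$$
Combining this with (6), (8) and $c=\alpha/(4q)$,
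$$\frac34\alpha N_\delta\le\sum_tZ_t\le\frac{4mq\ell}\alpha+\frac{\alpha N_\delta}4+\frac{16\alpha\delta}{\gamma\theta}.$$
Thus $N_\delta\le8mq\ell/\alpha^2+32\delta/(\gamma\theta)$, which contradicts the definition of $N_\delta$. ∎

### D.3 Proof of Theorem 1

*Cost.* By the definition of $\theta$,
$$\frac{mq\ell}{\alpha^2}=324\max\Big\{mq\ell,\sqrt{mq\ell C/\delta}\Big\},\qquad\frac\delta{\gamma\theta}\le1+\frac{\delta C}{\theta^2}\le1+\sqrt{mq\ell C/\delta}.$$
Summing over the geometric sequence of targets gives $N=O(mq\ell S+\sqrt{mq\ell K})$. The quantities $S$, $\ell$, $\Lambda$ and $\log(2B/\xi)$ are all $O(\mathcal L)$. This gives the stated bound on $N$, and Lemmas 1 and 3 give $O(\mathcal L^2)$ feasible queries per iteration. For a small enough $c_0$, the noise hypothesis implies $\Delta\le\xi^2/(4C)$.

*Correctness.* The initial gap is at most $B\le2^S\varepsilon$, so Lemma 4 applies to the first stage, and then inductively to later ones. The ideal algorithm fails with probability at most $2\eta S=\beta/2$.

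Run the actual and the ideal algorithm with the same exponential variables. As long as they agree, (7) and the choices of $\Lambda$ and $\xi$ verify the hypotheses of Lemma 1. So they ever disagree with probability at most $6Ne^{-\Lambda}\le\beta/2$. ∎

### D.4 Proofs of Theorems 2 and 3

For Theorem 2 we may assume $\Delta\le C/4$. Write $x^*=\sum_i\lambda_i^*v_i$. The numbers $\langle\nabla f(x^*),v_i-x^*\rangle$ are nonnegative and have $\lambda^*$-average zero, so they vanish on the support of $\lambda^*$. Assumption 2 then gives $f(v_i)\le f^*+C/2$ on that support.

Each vertex of the support satisfies $F(v_i)\le\min_lF(v_l)+C/2+2\Delta$, so it is kept. Conversely, every kept vertex satisfies
$$f(v_i)\le\min_lF(v_l)+C+\Delta\le f^*+\tfrac32C+2\Delta\le f^*+2C .$$
The hull of the kept vertices thus contains $x^*$ and satisfies Assumption 4 with $B=2C$. If it is a single point, that point is optimal. Otherwise apply Theorem 1 with Lemma 2(a).

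Theorem 3 is Theorem 1 with Lemma 2(b), because $mq=O(d\log n)$ and $\mathcal L^2+4N=O(T)$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 4(a)

Realize $Q$ as the standard simplex or the unit $\ell_1$-ball in $\mathbb R^\nu$, where $\nu=d+1$ or $\nu=d$. Let $W$ be a standard Gaussian vector, let $I$ be an independent uniform index, and put $r=\sqrt{2\log(200\nu)}$. Consider
$$f(x)=-\frac\varepsilon r\langle W+8re_I,x\rangle .$$
This function has curvature zero. With probability at least $0.99$, $\|W\|_\infty\le r$. On that event, the range of $f$ on $Q$ is at most $18\varepsilon\le18C$, we have $f^*\le-7\varepsilon$, and $f(x)\ge-\varepsilon-8\varepsilon x_I$ on $Q$. Every $\varepsilon$-solution then has $x_I\ge5/8$. So a successful algorithm identifies $I$ with probability at least $0.66$.

Assume $T\le\nu$, since otherwise there is nothing to prove, and fix the random seed. Because $f$ is linear, Gram–Schmidt lets us assume that the queries $x^1,\dots,x^T$ are orthonormal. Let $\mathbb P_i$ be the law of the answers given $I=i$, and let $\mathbb P_0$ be their law when the term $8re_I$ is deleted. Given the past, the rescaled $t$-th answer is $\mathcal N(8rx_i^t,1)$ under $\mathbb P_i$ and $\mathcal N(0,1)$ under $\mathbb P_0$. The chain rule gives
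$$\frac1\nu\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{32r^2}\nu\,\mathbb E_0\sum_t\|x^t\|_2^2=\frac{32r^2T}\nu .$$
By the inequalities of Pinsker and Jensen, $I$ is identified with probability at most $1/\nu+4r\sqrt{T/\nu}$. This holds for every seed. Since $\nu\ge2$, we conclude that $T=\Omega(\nu/r^2)=\Omega(d/\log d)$. ∎

### E.2 Proof of Theorem 4(b) and (c)

Suppose that an affine map $\Pi$ into $\mathbb R^{d'}$ sends $Q$ to a set that lies in the unit Euclidean ball and contains the concentric ball of radius $r$. Let $\phi$ be a function from Fact A.5 with $L=C/4$. Then $f=\phi\circ\Pi$ has curvature at most $C$ and range at most $C/2$ on $Q$, and $\min_Qf=\min\phi$. One value of $\phi$ simulates one value of $f$. Hence
$$T\ge\frac{d'}{4096}\min\Big\{d',\frac{r\sqrt K}2\Big\}\qquad\text{whenever }K\ge128/r^2 .\tag{9}$$

**(b)** For a centrally symmetric polytope, John's theorem gives such a map with $d'=d$ and $r=1/\sqrt d$. For the simplex, take $d'=\lfloor(d+1)/2\rfloor$. Map $2d'$ vertices to the vectors $\pm e_i$, and a remaining vertex, if there is one, to $0$. The image is the $\ell_1$-ball, so $r=1/\sqrt{d'}$. In both cases (9) gives the claim.

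**(c)** Split the coordinates into $b=\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. In each block, choose a $1/2$-net of the unit sphere with at most $5^k$ points. Its convex hull contains the ball of radius $1/2$ in that block.

Let $Q$ be the convex hull of all these points. It has at most $d5^k\le n$ vertices and lies in the unit ball. It contains every vector whose block norms sum to at most $1/2$, and therefore the ball of radius $1/(2\sqrt b)\ge\sqrt{k/(8d)}$. Apply (9) with $d'=d$ and $r=\sqrt{k/(8d)}$. ∎

### E.3 Proof of Corollary 1

Take $\beta=1/3$. In all three ranges, $\mathcal L=O(\log d)$.

For the first item, the upper bound is Theorem 2 with $n\le2d$. The lower bound is Theorem 4(b) if $K\ge128d$. If $K<128d$, then $d+\sqrt{dK}=O(d)$ and Theorem 4(a) applies.

The second item follows from Theorems 3 and 4(b).

The third follows from Theorems 3 and 4(c), because in its range $d\log n\le\sqrt{dK\log n}\le d^2$ and $k\le\log n=O(k\log d)$. ∎
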